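# Quantum Jamming in the Non-Convex Perceptron: The Cage Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this Letter, we determine two critical exponents of the hard-wall quantum perceptron in its non-convex regime, whose classical counterpart is predicted to jam like hard spheres. We take Gaussian constraints of any fixed density $\alpha>2$ and set the margin a small distance $\varepsilon$ below its negative jamming value. For $N\to\infty$ and all temperatures $0\le T\le1/\varepsilon$, we prove that the energy per degree of freedom is of order $\varepsilon^{-2}$ and that $c\varepsilon^2\le1-q\le C\varepsilon^2\ln^{5/3}(1/\varepsilon)$. Here $q$ is the Edwards–Anderson parameter, defined as the largest self-overlap among states of asymptotically minimal free energy. The cage exponent is therefore $\kappa=2$, in place of the value $1.41574\ldots$ predicted classically. The proof assumes nothing about replica symmetry or its breaking.

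*Introduction.—* The mean-field theory of hard spheres predicts that, close to jamming, the mean square size of a cage vanishes with the exponent $\kappa_{\rm cl}=1.41574\ldots$ [1]. This number comes from full replica symmetry breaking (RSB). The same exponent is predicted for the spherical perceptron at negative margin, where the allowed region is non-convex [2,3]. Parts of the classical picture have recently been proved, including an identity between exponents within the scaling equations [4] and the gap and force laws at margin $-1$ [5].

Zero-point motion must matter once the cages are small enough. Franz, Maimbourg, Parisi and Scardicchio treated it semiclassically for soft walls [6]. Artiaco, Balducci, Parisi and Scardicchio then studied hard walls at finite $\hbar$ [7]. At zero margin, a Monte Carlo solution of the replica-symmetric equations gave them $\kappa=2.0\pm0.1$, while a variational approximation gave $3/2$. They left open the negative margins, where the quantum RSB equations would have to be solved. Later work has addressed a linearized perceptron with equality constraints [8] and the glass transition of high-dimensional quantum hard spheres [9]. An inverse-square divergence of the energy is also assumed in equations of state for quantum hard spheres [10]. We know of no earlier determination of the hard-wall quantum exponents at negative margin.

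Here we obtain them rigorously, without solving the RSB equations. We show that the nonzero Matsubara frequencies obey exact self-consistency equations, in which the glassy landscape enters through the unknown law of one real variable. Two inequalities control that law well enough to fix $\kappa$.

*Model.—* Set $\hbar=m=1$ and let $X$ lie on the sphere $\mathbb S=\{X\in\mathbb R^N:|X|^2=N\}$. Fix $\alpha>2$ and $M=\lfloor\alpha N\rfloor$. Let $A$ be the $M\times N$ matrix with independent Gaussian rows $a_j\sim\mathcal N(0,I/N)$, and write $\mathbb E$ for the average over $A$. The gaps at margin $\sigma$ are $h_j(X)=a_j\cdot X-\sigma$. The Hamiltonian is

$$H=-\tfrac12\nabla_{\mathbb S}^2\quad\text{on}\quad\mathcal W=\{X\in\mathbb S:h_j(X)>0\ \forall j\},\tag{1}$$

with Dirichlet conditions. A sample jams at $\sigma_N=\max_{X\in\mathbb S}\min_ja_j\cdot X$.

We show in the Supplementary Material that $\sigma_N$ concentrates around its median, and that the medians eventually lie in a compact subset of $(-\infty,0)$. Let $\sigma_c$ be any limit point of the medians, and let $N\to\infty$ along a corresponding sequence. The distance to jamming is $\varepsilon=\sigma_c-\sigma$.

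For a density matrix $\rho$ of finite energy and entropy $S(\rho)$, put

$$u(\rho)=\frac{{\rm Tr}\,\rho H}{N},\qquad\mathcal F(\rho)=Nu(\rho)-TS(\rho),\qquad q(\rho)=\frac{|{\rm Tr}\,\rho X|^2}{N}.$$

The free energy is $F=\min\mathcal F$. At $T=0$ it is the ground-state energy $E_0$.

In a glassy phase the Gibbs state may mix many cages, so its variance need not measure the size of one. In the spirit of van Enter and Griffiths [11], we define the Edwards–Anderson parameter by maximizing over equilibrium states:

$$q_N(\delta)=\sup\{q(\rho):\mathcal F(\rho)\le F+\delta N\},\qquad q^-=\lim_{\delta\downarrow0}\liminf_{N\to\infty}\mathbb E\,q_N(\delta).\tag{2}$$

Define $q^+$ in the same way with $\limsup$, and set $q_N=0$ if $\mathcal W$ is empty. The limit $\delta\downarrow0$ is taken at fixed $\varepsilon$, so no extensive free energy can be spent on localizing the particle.

*Methods.—* The energy is estimated geometrically. Hardy's inequality shows that a wave function of low energy keeps its distance from most walls. Its mean position can then be corrected into a configuration of larger margin.

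For the upper bound on $1-q$ we use an auxiliary model with stiff soft walls and a weak oscillator bath. Its free energy per degree of freedom is arbitrarily close to that of (1). For almost all values of its parameters, we prove that its imaginary-time propagator $g_n$ satisfies

$$(\omega_n^2+\mu_n)\,g_n=1-\alpha\,\mathsf E\,z_n(y),\qquad\omega_n=2\pi nT\ne0.\tag{3}$$

Here $\mu_n$ is the spherical multiplier, up to a small bath term, and $y$ is the time-averaged gap of one wall. The number $z_n(y)\in[0,1]$ measures the extent to which that wall acts as a contact at frequency $\omega_n$. Equation (3) has the form found with replicas in [6,7], except that the law of $y$, averaged by $\mathsf E$, is left undetermined.

Subtracting (3) at two frequencies eliminates the unknown number of contacts. For $\sigma_c<0$ the multiplier is negative near jamming, and its contribution to the difference has a favorable sign. What remains is due to weak contacts. To bound it we use the mean of the patterns, which acts as a Gaussian random field proportional to the pressure. Averaging over this field limits the susceptibility of each nearly closed gap, much as in Wegner's estimate for random Schrödinger operators [12].

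*Results.—* Our main result concerns the original hard-wall model (1).

**Theorem.** *For every $\alpha>2$ there are $c,C,\varepsilon_0>0$, depending only on $\alpha$, such that the following holds for $0<\varepsilon<\varepsilon_0$ and $0\le T\le1/\varepsilon$.*

*(i) With probability tending to one, $F/N\in[c\varepsilon^{-2},C\varepsilon^{-2}]$, and every state with $\mathcal F(\rho)\le F+N$ satisfies*
$$c\varepsilon^{-2}\le u(\rho)\le C\varepsilon^{-2},\qquad1-q(\rho)\ge c\varepsilon^2.\tag{4}$$
*This includes the Gibbs state and, at $T=0$, every ground state.*

*(ii) The Edwards–Anderson parameter (2) satisfies*
$$c\,\varepsilon^2\le1-q^+\le1-q^-\le C\,\varepsilon^2\ln^{5/3}(1/\varepsilon).\tag{5}$$

Thus $\kappa=\lim_{\varepsilon\downarrow0}\ln(1-q^\pm)/\ln\varepsilon=2$ for every $\alpha>2$ and every fixed $T\ge0$. The persistence of the quantum exponents at all finite temperatures, observed in [7] at zero margin, holds along the whole non-convex jamming line.

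For the auxiliary model, at the parameters selected in the proof, we also obtain

$$g_n^{-1}\ge\frac{c\,|\omega_n|}{\varepsilon^2\ln^{2/3}(1/\varepsilon)},\qquad n\neq 0.\tag{6}$$

This is a one-sided version of the linear dispersion found in [6,7].

*Conclusions.—* With quantum dynamics, the energy and cage exponents of non-convex jamming are both equal to 2. Their derivation does not need the exponent of the small-force distribution, on which the classical theory depends.

Several questions remain. We have not determined the logarithmic correction between the two sides of (5), nor identified (2) with the endpoint of a Parisi function. We approach the jamming line by varying $\sigma$, and translating the result to the variable $\alpha_c-\alpha$ requires regularity of that line. The spectral gap and the specific heat are not addressed.

### References

[1] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani, and F. Zamponi, Nat. Commun. **5**, 3725 (2014).

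[2] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016).

[3] S. Franz, G. Parisi, M. Sevelev, P. Urbani, and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[4] G. Parisi and F. Zamponi, arXiv:2606.03300.

[5] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint, github.com/openai/math (2026).

[6] S. Franz, T. Maimbourg, G. Parisi, and A. Scardicchio, Proc. Natl. Acad. Sci. USA **116**, 13768 (2019).

[7] C. Artiaco, F. Balducci, G. Parisi, and A. Scardicchio, Phys. Rev. A **103**, L040203 (2021); arXiv:2003.01073.

[8] H. Ikeda, arXiv:2208.08162.

[9] M. Winer, C. L. Baldwin, R. Barney, V. Galitski, and B. Swingle, arXiv:2311.04968.

[10] M. A. Solís, M. de Llano, J. W. Clark, and G. A. Baker, arXiv:0705.1191.

[11] A. C. D. van Enter and R. B. Griffiths, Commun. Math. Phys. **90**, 319 (1983).

[12] F. Wegner, Z. Phys. B **44**, 9 (1981).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

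[14] T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).

[15] T. Royen, Far East J. Theor. Stat. **48**, 139 (2014).

[16] R. Vershynin, arXiv:1011.3027.

[17] Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

[18] M. Stojnic, arXiv:1306.3979.

[19] F. J. Dyson, E. H. Lieb, and B. Simon, J. Stat. Phys. **18**, 335 (1978).

[20] A. O. Caldeira and A. J. Leggett, Ann. Phys. **149**, 374 (1983).

[21] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

## Supplementary Material

Constants $c,C$ depend only on $\alpha$. Constants $C_*$ may also depend on $\varepsilon$ and $T$, but not on $N$ or on the parameters $K,\eta$ introduced below. We write w.h.p. for "with probability tending to one", and $x_\pm=\max(\pm x,0)$.

We use four classical inequalities. They extend to Gaussian measures on path space by finite-dimensional approximation.

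* **Prékopa** (see [13]). Marginals of log-concave functions are log-concave.
* **Brascamp–Lieb** [13]. Reweighting a Gaussian measure by a log-concave factor does not increase the centered absolute moments, of any order $\ge1$, of a linear functional.
* **Anderson** [14]. Adding an independent random vector to a centered Gaussian does not increase the probability of a symmetric convex set.
* **Gaussian correlation** [15]. Under a centered Gaussian measure, the probability of an intersection of symmetric convex sets is at least the product of their probabilities.

### The jamming threshold

By standard estimates for Gaussian matrices [16], $\|A\|$ has bounded moments, and w.h.p.

$$c|x|\le|Ax|\le C|x|,\qquad\tfrac34\le|a_j|^2\le2,\qquad|A^{\mathsf T}\lambda|\ge\tfrac12|\lambda|\tag{S1}$$

for all $x$, all $j$, and all $\lambda$ with at most $cN$ nonzero entries. The following lemma is a form of Kashin's representation [17].

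**Lemma 1.** *Assume (S1). For every $w\in\mathbb R^M$ there is $x$ with $|x|\le C|w|$ and $|Ax-w|_\infty\le C|w|/\sqrt N$. Consequently, if $d\le c$ and some $X$ satisfies $\big||X|-\sqrt N\big|\le d\sqrt N$ and $|(s-AX)_+|\le d\sqrt N$, then $\sigma_N\ge s-C(1+|s|)d$.*

*Proof.* Split any $\lambda\in\mathbb R^M$ into its $\lfloor cN\rfloor$ entries of largest modulus and a remainder. The remainder has norm at most $C|\lambda|_1/\sqrt N$. By (S1), $|\lambda|\le C(|A^{\mathsf T}\lambda|+|\lambda|_1/\sqrt N)$. Hence $w\cdot\lambda$ is bounded by the support function of the compact convex set
$$\{Ax+w':|x|\le C|w|,\ |w'|_\infty\le C|w|/\sqrt N\},$$
and $w$ belongs to this set. For the second claim, take $w=(s-AX)_+$ and rescale $X+x$ onto $\mathbb S$. ∎

For a fixed $X\in\mathbb S$ and a sufficiently negative constant $s$, the hypothesis of Lemma 1 holds w.h.p. Thus $\sigma_N\ge-C$ w.h.p. Conversely, Stojnic [18] proved that margin $s$ is w.h.p. infeasible if $\alpha\,\mathbb E(s-g)_+^2>1$, with $g$ standard normal. Since $\alpha>2$, this gives $\sigma_N\le-c$ w.h.p.

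The quantity $\min_{X\in\mathbb S}|(s-AX)_+|/\sqrt N$ is $N^{-1/2}$-Lipschitz in the standard Gaussian matrix $\sqrt NA$, so it concentrates. If $s_N$ is bounded and $\mathbb P(\sigma_N\ge s_N)$ stays away from zero, this quantity therefore tends to zero in probability at $s=s_N$. Lemma 1 then gives $\sigma_N\ge s_N-o(1)$ w.h.p. It follows that $\sigma_N$ concentrates around its median, and $\sigma_N\to\sigma_c$ in probability along our sequence.

### Internal energy

This section proves part (i). We work on the event where (S1) holds, $\sigma_N<0$, and $\varepsilon/2\le\sigma_N-\sigma\le2\varepsilon$.

*Upper bound on $E_0$.* Let $X^*$ attain $\sigma_N$. Consider the vectors $x\perp X^*$ with $|Ax|_\infty<\varepsilon/2$. They satisfy $|x|\le C\varepsilon\sqrt N$. Since $\sigma_N<0$, the points $(1-|x|^2/N)^{1/2}X^*+x$ lie in $\mathcal W$. This chart distorts volumes and gradients by bounded factors.

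On this set take $\psi(x)=\prod_j\cos(\pi a_j\cdot x/\varepsilon)$. Integration by parts gives
$$\int|\nabla\psi|^2=-\frac12\int\psi^2\,\nabla^2\ln\psi\le\frac{\pi^2}{\varepsilon^2}\sum_j\int\frac{\psi^2}{\cos^2(\pi a_j\cdot x/\varepsilon)}.$$
The marginal of the $j$-th integrand in the variable $a_j\cdot x$ is even and log-concave, hence nonincreasing in $|a_j\cdot x|$. By Chebyshev's inequality for monotone functions, $\cos^2$ has mean at least $1/2$ under this marginal. Each integral is therefore at most $2\int\psi^2$, and $E_0\le CN\varepsilon^{-2}$.

*Lower bound on $E_0$.* On the sphere, $|\nabla h_j|^2=|a_j|^2-(h_j+\sigma)^2/N$ and $\nabla^2h_j=-(1-1/N)(h_j+\sigma)$. For large $N$, the field $U=\sum_j\nabla h_j/h_j$ thus satisfies, on $\mathcal W$,
$$-{\rm div}\,U\ge\tfrac12\sum_jh_j^{-2}-CN,\qquad|U|^2\le C\sum_jh_j^{-2}.$$
Expanding $\int|\nabla\varphi-cU\varphi|^2\ge0$ with $c$ small gives Hardy's inequality
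$$\sum_j\int\varphi^2h_j^{-2}\le C\int|\nabla\varphi|^2+CN\tag{S2}$$
for normalized real $\varphi\in C_c^\infty(\mathcal W)$. By closure it holds on $H_0^1(\mathcal W)$.

Let $\psi$ be a real ground state and $L=\max(E_0/N,L_0)$, with $L_0$ a large constant. For $x\in\mathbb R^N$ let $\chi_x(X)\propto e^{-L|X-x|^2/4}$, normalized by $\int\chi_x^2\,dx=1$. The cross term in $|\nabla(\chi_x\psi)|^2$ integrates to zero over $x$, so
$$\int dx\int_{\mathbb S}\Big(|\nabla(\chi_x\psi)|^2+L^2|X-x|^2\chi_x^2\psi^2\Big)\le4LN.$$
Hence some normalized $\varphi\propto\chi_x\psi$ has $\int|\nabla\varphi|^2\le4LN$ and position variance at most $4N/L$. Its mean position $m$ satisfies $N(1-4/L)\le|m|^2\le N$.

Since $h_j$ is affine, Jensen's inequality and (S2) give $\sum_jh_j(m)^{-2}\le CLN$. Using $(t-h)_+\le t^2/h$ for $t,h>0$, we get $|(\sigma+t-Am)_+|\le Ct^2\sqrt{LN}$. With $t=c/\sqrt L$, Lemma 1 yields
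$$2\varepsilon\ge\sigma_N-\sigma\ge t-C(t^2\sqrt L+1/L)\ge t/2.$$
So $L\ge c\varepsilon^{-2}$. This exceeds $L_0$ for small $\varepsilon$, and therefore $E_0\ge cN\varepsilon^{-2}$.

*Positive temperature.* Spherical harmonics of degree $\ell$ have energy at least $\ell/4$ and multiplicity at most $\binom{N+\ell-1}{\ell}$. Thus ${\rm Tr}\,e^{-bH}\le(1+4/b)^N$. The Gibbs variational principle at $b=1/u(\rho)$ gives
$$S(\rho)\le N\big[1+\ln(1+4u(\rho))\big].\tag{S3}$$
If $\mathcal F(\rho)\le F+N\le E_0+N$ and $T\le1/\varepsilon$, this forces $u(\rho)\le C\varepsilon^{-2}$. Then $TS(\rho)\le CN\varepsilon^{-1}\ln(1/\varepsilon)$. Together with $u(\rho)\ge E_0/N$, this proves the bounds on $u$ and $F$.

*Uncertainty relation.* Let $m={\rm Tr}\,\rho X$. We have $-\nabla^2(m\cdot X)=(1-1/N)\,m\cdot X$ and $|\nabla(m\cdot X)|\le|X-m|$. Integration by parts against the position density, followed by Cauchy–Schwarz, gives
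$$(1-1/N)^2q(\rho)^2\le8u(\rho)\,(1-q(\rho)).$$
This completes part (i) and proves the lower bound in (5).

### From soft to hard walls

Until the last paragraph, fix $0<T\le1/\varepsilon$ and put $\beta=1/T$. By the Feynman–Kac formula, the Gibbs state of $-\frac12\nabla^2+W$ on $\mathbb R^d$ defines a stationary measure $\langle\cdot\rangle$ on loops of period $\beta$. Its weight relative to the free Brownian loop measure is $e^{-\int_0^\beta W}$. For a function $O$ along the loop, write
$$O_n=T\int_0^\beta e^{-i\omega_nt}O(t)\,dt,\qquad\bar O=O_0.$$

The next lemma collects standard consequences of reflection positivity, as in [19].

**Lemma 2.** *Let $W$ be continuous and grow quadratically at infinity.*

*(a) If $O$ is real and locally Lipschitz, with polynomially bounded gradient, then $\langle|O_n|^2\rangle$ is nonincreasing in $|n|$ and $\beta\omega_n^2\langle|O_n|^2\rangle\le\langle|\nabla O|^2\rangle$. In particular, $\langle(O(t)-\bar O)^2\rangle\le\frac\beta{12}\langle|\nabla O|^2\rangle$.*

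*(b) For $b\in\mathbb R^d$, $\langle e^{b\cdot(X(t)-X(t'))}\rangle\le e^{|b|^2|t-t'|/2}$.*

*Proof.* In an eigenbasis, for $n\ne0$,
$$\beta\langle|O_n|^2\rangle=\frac1Z\sum_{E_i\ne E_l}|O_{il}|^2\,\frac{(e^{-\beta E_i}-e^{-\beta E_l})(E_l-E_i)}{(E_l-E_i)^2+\omega_n^2}.$$
For $n=0$ there are additional nonnegative terms from $E_i=E_l$. Without the denominators the right side equals $\langle|\nabla O|^2\rangle$, by the double commutator sum rule. This proves (a).

For (b), use the symmetric Trotter product. Conjugation by $e^{b\cdot X}$ multiplies a factor $e^{\tau\nabla^2/2}$ by $e^{\tau|b|^2/2}$ and by a translation. Translations are unitary, so Hölder's inequality for traces removes them. ∎

By (b) and Kolmogorov's criterion, the $\frac14$-Hölder seminorm of $b\cdot X(t)$ has all moments bounded, uniformly in $W$ and in unit vectors $b$. By Minkowski's inequality, the same holds for the vector of any $N$ coordinates divided by $\sqrt N$.

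The auxiliary Hamiltonian acts on $\mathbb R^N$:
$$H_K=-\tfrac12\nabla^2+V-\frac N8,\qquad V=\sum_jv(h_j)+\frac K2\big(|X|-r\sqrt N\big)^2,\qquad v(h)=\frac K2h_-^2.$$
From now on $h_j=a_j\cdot X-s$, and $f(h)=-v'(h)=Kh_-$ is the force.

We couple $X$ to a bath [20] of oscillators $B_k\in\mathbb R^N$, $1\le k\le N$, by adding
$$\sum_k\Big[-\tfrac12\nabla_{B_k}^2+\tfrac12(1+1/k)|B_k|^2-\lambda_kX\cdot B_k\Big].$$
For a small $\eta\le\varepsilon/4$, the parameters $\theta=(s,r,\lambda_1,\lambda_2,\ldots)$ range over
$$\Theta=[\sigma,\sigma+2\eta]\times[1-\eta^2,1]\times\prod_k[0,2^{-k}\eta],$$
equipped with the product of uniform measures. Integrating out the bath multiplies the weight of a loop by
$$\exp\Big(\frac\beta2\sum_nb_n|X_n|^2\Big),\qquad b_n=\sum_k\frac{\lambda_k^2}{\omega_n^2+1+1/k}\le\eta^2.$$
Let $F_K$ be the free energy minus that of the uncoupled bath, and let $\langle\cdot\rangle$ be the loop measure. Let $F^{\nu,m}$ be the free energy of the pinned hard-wall operator $H+\nu|X-m|^2$.

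**Lemma 3.** *Let $\eta$ be small enough, depending on $\varepsilon$ and $T$, and let $K\ge K_0(\eta,\varepsilon,T)$. For each $\theta\in\Theta$, the following hold w.h.p.*

*(a) $|F_K|\le C_*N$, $\langle V\rangle\le C_*N$ and $\langle|X|^2\rangle\le2N$. If $s=\sigma$, then $F_K\le F+C_*\eta N$.*

*(b) If $s\ge\sigma+\eta$, then for all $0\le\nu\le1$ and $|m|\le2\sqrt N$,*
$$F^{\nu,m}\le F_K+2\nu\langle|X-m|^2\rangle+C_*\eta N.$$

*Proof.* Let $I\subset\sqrt N(1-3\eta^2,1+3\eta^2)$ be an open interval of length at least 1. Put $\mathcal D_I=\{X:|X|\in I,\ \sqrt NX/|X|\in\mathcal W\}$. In polar coordinates, $-\nabla^2$ is unitarily equivalent to
$$-\partial_R^2+\frac{(N-1)(N-3)}{4R^2}-\frac N{R^2}\nabla^2_{\mathbb S}.$$
On $\mathcal D_I$ we can bound the coefficients above and below by constants. By (S3), changing $H$ by a factor $1\pm C\eta^2$ changes $F^{\nu,m}$ by at most $C_*\eta^2N$. The radial motion contributes $O(\ln N)$. Hence the Dirichlet operator $-\frac12\nabla^2-N/8+\nu|X-m|^2$ on $\mathcal D_I$ has free energy $F_I^{\nu,m}$ with
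$$|F_I^{\nu,m}-F^{\nu,m}|\le C_*\eta^2N.\tag{S4}$$

(a) Take $s=\sigma$ and $I=(r\sqrt N-1,r\sqrt N)$. Since $\sigma<0$, contracting a point of $\mathcal W$ keeps all gaps positive, so $V\le K/2$ on $\mathcal D_I$. The bath only lowers the free energy. Thus $F_K\le F+C_*\eta N$. The same argument at margin $s$ gives $F_K\le C_*N$ for every $\theta$.

For $K\ge1$ we have
$$V-\tfrac12\eta^2|X|^2\ge\tfrac18|X|^2-CN,\tag{S5}$$
so $F_K\ge-C_*N$. Concavity in $K$ gives
$$\langle V\rangle=K\partial_KF_K\le2(F_K-F_{K/2})\le C_*N.\tag{S6}$$
For large $K$ this implies $\langle|X|^2\rangle\le2N$.

(b) Let $w_j=\sup_th_j(t)_-$. Use (S6) at the points of a time grid of spacing of order $\tau=K^{-2/3}$, and the Hölder bounds between them. This gives
$$\Big\langle|w|^2+\sup_t\big(|X(t)|-r\sqrt N\big)^2\Big\rangle\le C_*N\Big(\frac1{K\tau}+\sqrt\tau\Big)\le C_*NK^{-1/3}.$$
For large $K$, the set $\mathcal G$ of loops on which the expression in brackets is at most $\eta^{10}N$ has probability at least $1/2$.

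For a loop in $\mathcal G$, Lemma 1 gives $x$ with $|x|\le C\eta^5\sqrt N$ and $Ax\ge w-C\eta^5$. Suppose $|A(x'-x)|_\infty\le\eta^3$. Then $|x'|\le C\eta^3\sqrt N$ and $a_j\cdot(X(t)+x')\ge\sigma+\eta/2$ for all $j,t$. The translated loop therefore stays in $\mathcal D_I$, where now $I=\sqrt N(1-3\eta^2,1+3\eta^2)$. Its pinning potential changes by at most $C\eta^3N$.

Draw $x'\sim\mathcal N(0,\eta^8I_N)$. The Gaussian shift inequality for symmetric sets and the correlation inequality give
$$\mathbb P\big(|A(x'-x)|_\infty\le\eta^3\big)\ge e^{-|x|^2/(2\eta^8)}\big(1-2e^{-1/(4\eta^2)}\big)^M\ge e^{-\eta N}.$$
The free loop measure is invariant under constant translations. On $\mathcal G$ the bath factor is at most $e^{\beta\eta^2N}$, and $V\ge0$. Averaging over $x'$ therefore yields
$$e^{-\beta F_I^{\nu,m}}\ge e^{-C_*\eta N}e^{-\beta F_K}\Big\langle1_{\mathcal G}\,e^{-\nu\int|X-m|^2}\Big\rangle.$$
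By Jensen's inequality conditionally on $\mathcal G$, the last factor is at least $\frac12e^{-2\beta\nu\langle|X-m|^2\rangle}$. Now use (S4). ∎

### Derivation of the self-consistency equations

Fix $\eta$ and $K$ as in Lemma 3. In this section, $O(\cdot)$ may depend on every parameter except $N$.

Decompose the last gap as $h(t)=h_M(t)=y+\zeta(t)$, with $y=\bar h$. Write $f$ and $v$ for $f(h(t))$ and $v(h(t))$. Given numbers $G_n$, let $\gamma$ be the centered stationary Gaussian law with $\bar\zeta=0$ and $\gamma(|\zeta_n|^2)=G_n$ for $n\ne0$. Define
$$\pi_y(d\zeta)\propto e^{-\int v(y+\zeta)}\gamma(d\zeta),\qquad z_n(y)=1-\frac{\pi_y(|\zeta_n|^2)}{G_n}.$$
Stationarity gives $\pi_y(\zeta_n)=0$. Since $v$ is convex, the Brascamp–Lieb inequality gives $0\le z_n\le1$.

**Proposition 4.** *Every sequence of $N$ has a subsequence along which $F_K/N$ converges in probability, for each $\theta$, to a deterministic $\phi(\theta)$ that is Lipschitz in $s$. For almost every $\theta$, the following holds along a further subsequence.*

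*The limits $G_n=\lim\mathbb E\langle|X_n|^2\rangle/N$ exist, with $\frac34\le\sum_nG_n\le2$. For $n\ne0$, $g_n=\beta G_n$ is positive, nonincreasing in $|n|$, and at most $\omega_n^{-2}$. The pair $(y,\zeta)$ converges in law. Under its limit law $\mathsf E$, the conditional law of $\zeta$ given $y$ is $\pi_y$. The pressure $p=\partial_s\phi$ equals $\alpha\mathsf E\bar f$.*

*There is $\mu\in\mathbb R$ such that, with $\mu_n=\mu-b_n$ and $e$ the limiting mean kinetic energy of $X$ per coordinate,*
$$(\omega_n^2+\mu_n)g_n=1-\alpha\,\mathsf Ez_n(y)\qquad(n\ne0),\tag{S7}$$
$$\mu_0G_0=T+sp+\alpha\,\mathsf E[y\bar f],\tag{S8}$$
$$2e=T+\sum_{n\ne0}\mu_nG_n+\alpha\,\mathsf E[y\bar f+2\bar v].\tag{S9}$$

*If $p>0$, then for all $n\ne0$ and $Y>0$,*
$$g_n\le\limsup_N\frac\beta N\,\mathbb E\big\langle|\bar X-\langle\bar X\rangle|^2\big\rangle\le\frac Cp,\tag{S10}$$
$$\beta\,\mathsf E\Big[e^{-\overline{|h|}/Y}|\zeta_n|^2\Big]\le\frac{CY}p.\tag{S11}$$

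*Proof.* We combine the cavity method with concentration at generic parameters, both standard for spin glasses [21]. The bath serves to exclude spontaneous breaking of imaginary-time translations.

*Step 1: moments.* Give the last wall one of the potentials $\tilde v=0$, $v$, or $v+T|h|/Y$. Denote the three loop measures by $\langle\cdot\rangle_0$, $\langle\cdot\rangle$ and $\langle\cdot\rangle_Y$. Lemma 2 applies to each, with the bath included.

Let $\Lambda=1+\|A\|^2$. Each partition function is at least $e^{-O(\Lambda N)}$, by comparison with a harmonic oscillator. By (S5), the mean of $\exp(\frac1{16}\int|X|^2)$ is then at most $e^{O(\Lambda N)}$. Together with the Hölder bounds, this shows that $\sup_t|X(t)|/\sqrt N$ has all moments bounded, including the disorder average.

By Jensen's inequality, each measure has density at most $e^J$ with respect to $\langle\cdot\rangle_0$, where $J=\langle\int\tilde v(h)\rangle_0$. Under $\mathbb E\langle\cdot\rangle_0$, the row $a_M$ is independent of $X$, so $J$ has bounded moments. Convergence in probability therefore transfers from $\mathbb E\langle\cdot\rangle_0$ to the other two measures, and the three free energies differ by $O(1)$ in mean.

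Put $D=|a_M\cdot\bar X|/(1+|\bar X|/\sqrt N)$. Then $\mathbb E\langle e^D\rangle_0=O(1)$. Under each measure, the $k$-th moment of $D$ is $O\big((1+J+\ln\langle e^D\rangle_0)^k\big)$. Hence $\sup_t|h(t)|$ also has all moments bounded. These bounds supply the tightness and uniform integrability used below.

*Step 2: concentration of one-time observables.* The Gaussian Poincaré inequality and Step 1 give ${\rm Var}\,F_K=O(N)$. The partial derivatives of $\mathbb EF_K/N$ are uniformly bounded, so these functions are equicontinuous on the compact set $\Theta$. This gives a subsequential limit $\phi$.

In each single parameter $x$, the logarithm $\mathcal A$ of the joint weight of the $X$ and bath loops satisfies
$$\mathcal A(x+t)\ge\mathcal A(x)+t\mathcal A'(x)-O(N)t^2.$$
Thus $\phi$ is semiconcave in each parameter. By Fubini's theorem, almost every $\theta$ has all its coordinates interior and is a point where all partial derivatives exist. Fix such a $\theta$.

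The displayed inequality also gives $\langle e^{t\mathcal A'(x)}\rangle_0\le e^{O(N)t^2}Z(x+t)/Z(x)$. Chernoff's bound, with small $t$ of either sign, shows that $\mathcal A'(x)/N\to-\beta\partial_x\phi$ in probability. Therefore the time averages of
$$\hat p=\frac1N\sum_{j<M}f(h_j),\qquad\frac{|X|}{\sqrt N},\qquad\frac{X\cdot B_k}N$$
converge to constants. Each observable has $\mathbb E\langle|\nabla O|^2\rangle_0=O(1/N)$. By Lemma 2(a), its value at any fixed time converges to the same constant.

In particular, $\hat p(t)\to p$ and $|X(t)|/\sqrt N\to r_*$ in all moments, under all three measures. Exchangeability of the walls gives $p=\alpha\mathsf E\bar f$. Lemma 3(a) gives $\frac34\le r_*^2\le2$ for large $K$. With $\mu=K(1-r/r_*)$, the gradient of the radial potential is $\mu X+o(\sqrt N)$.

*Step 3: time-translation invariance.* The overlap $Q(t,t')=X(t)\cdot X(t')/N$ is tight as a continuous random function. Conditionally on the loop $X$, the mean of $X(t)\cdot B_k(t)/N$ is
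$$\lambda_k\int_0^\beta D_k(\tau)\,Q(t,t+\tau)\,d\tau,\qquad D_k(\tau)=T\sum_n\frac{e^{i\omega_n\tau}}{\omega_n^2+1+1/k}.$$
Since $\lambda_k>0$, in any limit law these integrals are deterministic and independent of $t$.

An even continuous function is determined by its integrals against all the $D_k$. Indeed, if they vanish and $c_n$ are its Fourier coefficients, the meromorphic function $\sum_nc_n/(\omega_n^2+z)$ vanishes at every $z=1+1/k$. It then vanishes identically, and so do its residues.

Thus $Q(t,t+\tau)+Q(t-\tau,t)=2Q_*(\tau)$ for a deterministic function $Q_*$. This identity makes $t\mapsto Q(t,t+\tau)$ periodic with period $2\tau$, as well as $\beta$. It is therefore constant when $\tau/\beta$ is irrational. By continuity, $Q(t,t')=Q_*(t-t')$ for all $t,t'$.

The $G_n$ are the Fourier coefficients of $Q_*$, and they sum to $r_*^2$. Lemma 2(a) gives their monotonicity and $g_n\le\omega_n^{-2}$.

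*Step 4: the law of one gap.* Draw two loops $X^1,X^2$ independently from $\langle\cdot\rangle_0$. Given the loops, the corresponding gaps $h^1,h^2$ are jointly Gaussian. By Step 3, the covariance of $\zeta^1$ tends to that of $\gamma$, and its covariance with $y^1$ tends to zero. Its covariance with $h^2(t')$ is $(X^1(t)-\bar X^1)\cdot X^2(t')/N$. This has mean square $O(1/N)$, by Lemma 2(a) applied conditionally on $X^2$. In the limit, $\zeta^1$ thus has law $\gamma$ and is independent of $(y^1,h^2)$.

For a bounded continuous $\Psi(y,\zeta)$, put $\widetilde\Psi=(\Psi-\pi_y\Psi)e^{-\int v}$. It has zero $\gamma$-mean for every $y$, so $\mathbb E\langle\widetilde\Psi\rangle_0^2\to0$. Since $|\langle\Psi-\pi_y\Psi\rangle|\le e^J|\langle\widetilde\Psi\rangle_0|$, the limiting conditional law of $\zeta$ is $\pi_y$.

*Step 5: the equations.* Rescale the Fourier modes $X_{\pm n}$ in the loop integral. This gives
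$$\beta(\omega_n^2-b_n)\langle|X_n|^2\rangle+\beta\,{\rm Re}\langle X_n^*\cdot(\nabla V)_n\rangle=N.$$
Divide by $N$, and use Step 2 and exchangeability. For $n=0$ the limit is (S8). For $n\ne0$ it is
$$(\omega_n^2+\mu_n)g_n=1+\alpha\beta\,{\rm Re}\,\mathsf E[f_n^*\zeta_n].$$
If $G_n$ vanished, this would read $0=1$, so $G_n>0$. The same rescaling under $\pi_y$ gives
$$z_n(y)=-\beta\,{\rm Re}\,\pi_y(f_n^*\zeta_n),\tag{S12}$$
which proves (S7).

The virial theorem for dilations of $X$ gives $2e=\sum_n\mu_nG_n-\alpha\,\mathsf E\,\overline{f\,(h+s)}$. Substituting (S8) and $hf(h)=-2v(h)$ yields (S9).

*Step 6: the two inequalities.* Let $\Gamma=\sum_{j<M}a_j$. The gradient of the log-weight with respect to $a_j$ is $\int f(h_j)X\,dt$. Gaussian integration by parts in $a_1,\ldots,a_{M-1}$ therefore gives
$$\mathbb E\,\Gamma\cdot\langle\bar X\rangle=\sum_i\mathbb E\,{\rm Cov}\Big(\bar X_i,\int\hat pX_i\,dt\Big)=\beta p\,\mathbb E\big\langle|\bar X-\langle\bar X\rangle|^2\big\rangle+o(N).$$
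The left side is at most $CN$ by Cauchy–Schwarz. This proves the second inequality in (S10). The first is Lemma 2(a) for the observables $X_i-\langle X_i\rangle$.

Now let $y_Y=\langle y\rangle_Y$ and $\Phi(x)=\int_0^xe^{-|x'|/Y}dx'$, so that $|\Phi|\le Y$. The same integration by parts, with $a_M$ held fixed, gives
$$\begin{aligned}\mathbb E\big[(\Gamma\cdot a_M)\Phi(y_Y)\big]&=\mathbb E\Big[e^{-|y_Y|/Y}\,{\rm Cov}_Y\Big(y,\int\hat p\,(h+s)\,dt\Big)\Big]\\&=\beta p\,\mathbb E\big[e^{-|y_Y|/Y}\,{\rm Var}_Y(y)\big]+o(1).\end{aligned}$$
The left side is at most $\sqrt\alpha\,Y$.

The measure $\langle\cdot\rangle_Y$ is $\langle\cdot\rangle$ reweighted by $w=e^{-\overline{|h|}/Y}$. By Jensen's inequality, $\langle w\rangle=1/\langle w^{-1}\rangle_Y\le e^{-|y_Y|/Y}$. Lemma 2(a), applied to $h-y_Y$ under $\langle\cdot\rangle_Y$, then gives
$$\langle w|\zeta_n|^2\rangle=\langle w\rangle\,\langle|\zeta_n|^2\rangle_Y\le e^{-|y_Y|/Y}\,{\rm Var}_Y(y).$$
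This proves (S11). ∎

### Exponent $\kappa=2$

We now prove the upper bound in (5). We take $\eta$ small and then $K$ large, both depending on $\varepsilon$ and $T$.

*Step 1: choice of parameters.* We first show that $p\le C_*$ for almost every $\theta$. Suppose $p>0$. By (S10) and Markov's inequality, with disorder probability bounded away from zero, some ball of radius $(CTN/p)^{1/2}$ carries half the law of $\bar X$.

By (S5), every loop has weight at most $e^{C_*N}$. Under the free loop measure, $\bar X$ has constant density $(2\pi\beta)^{-N/2}$. Hence $e^{-\beta F_K}\le2(C_*/p)^{N/2}$ on that event, and Lemma 3(a) gives $p\le C_*$. This bound does not depend on $K$, so we may assume $K\ge p^4$.

By Fubini's theorem, we can choose $\theta$ with $s\ge\sigma+\eta$ such that Proposition 4 holds at $\theta$ and $\partial_s\phi\le C_*$ almost everywhere on the line through $\theta$. Integrating from $\sigma$ to $s$ and using Lemma 3(a), we get w.h.p.
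$$F_K\le F+C_*\eta N.\tag{S13}$$

Lemma 3(b) with $\nu=0$ gives $F_{K/2}\ge F-C_*\eta N$. So (S6) improves to $\langle V\rangle\le C_*\eta N\le N$.

The mean of $H_K$ is at least its ground-state energy, which is at least its free energy without the bath. By Lemma 3(b) with $\nu=0$ and all $\lambda_k=0$, that free energy is at least $F-C_*\eta N$. Part (i) of the Theorem now gives
$$e\ge c\varepsilon^{-2},\qquad\alpha\,\mathsf E\bar v\le1.\tag{S14}$$

*Step 2: one wall.* Let $\mathcal V(y)=-T\ln\gamma\big(e^{-\int v(y+\zeta)}\big)$. This function is nonnegative, nonincreasing, and convex by Prékopa's theorem. We have $\pi_y(\bar f)=-\mathcal V'(y)$, and Jensen's inequality gives $\pi_y(\bar v)\le\mathcal V(y)$. For $y>0$, it follows that
$$y\,\pi_y(\bar f)\le2\mathcal V(y/2),\qquad\mathcal V(y)\le-T\ln\gamma(\|\zeta\|_\infty\le y).\tag{S15}$$
Parseval's identity and (S12) also give, for $y>0$,
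$$T\sum_{n\ne0}z_n(y)=\pi_y(y\bar f+2\bar v)\le4\mathcal V(y/2).\tag{S16}$$

Since $G_n\le T/\omega_n^2$, adding an independent Gaussian process to $\zeta\sim\gamma$ produces a Brownian bridge minus its time average. Anderson's inequality then gives
$$\gamma(\|\zeta\|_\infty\le y)\ge\mathbb P\Big(\sup_{t\le\beta}|\mathcal B(t)|\le y/2\Big)\ge e^{-\pi^2\beta/(2y^2)},$$
where $\mathcal B$ is Brownian motion. The last bound follows by stopping the martingale $e^{\pi^2t/(2y^2)}\cos(\pi\mathcal B(t)/y)$.

Thus $\mathcal V(y)\le C/y^2$. By (S15), $y\pi_y(\bar f)\le x\pi_y(\bar f)+C/x^2$ for every $x>0$ and every real $y$. Taking $x=(1+p)^{-1/3}$ gives
$$\alpha\,\mathsf E[y\bar f]\le C(1+p)^{2/3}.\tag{S17}$$

*Step 3: the pressure and the sign of the multiplier.* Since $s\le-c$, equations (S8) and (S17) give
$$\mu_0G_0\le T+C-cp.\tag{S18}$$
The sequence $\mu_n$ is nondecreasing in $|n|$, and $\mu_n\le\mu_0+1$.

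If $\mu_0\ge4$, then (S7) and $z_n\ge0$ imply
$$\sum_{n\ne0}G_n\le T\sum_{n\ne0}(\omega_n^2+\mu_0)^{-1}\le\tfrac14,$$
so $G_0\ge\frac12$. In all cases, therefore, $\mu_0\le C(1+T)$.

Combining this with (S9), (S14) and (S17) gives $c\varepsilon^{-2}\le C(1+T+p^{2/3})$. Since $T\le1/\varepsilon$, for small $\varepsilon$ we obtain
$$p\ge c\varepsilon^{-3},\qquad T\le Cp^{1/3},\qquad\mu_n<0\ \text{ for all }n.\tag{S19}$$
The last statement follows from (S18) and $G_0\le2$.

*Step 4: distant and nearby walls.* Define
$$\Delta=p^{-2/3}+\sum_{n\ne0}G_n,\qquad Y=(128\,\Delta\ln p)^{1/2},\qquad\Omega=2\pi\max(1,T)\le Cp^{1/3}.$$

Divide the time circle into $\lceil\beta p\rceil$ arcs of length at most $1/p\le\Delta$. Under $\gamma$, the value of $\zeta$ at the start of an arc exceeds $Y/4$ in modulus with probability at most $2p^{-4}$. By the Brownian comparison of Step 2, the same bound holds for its largest increment from that point along the arc. The Gaussian correlation inequality and (S15) give
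$$\mathcal V(Y/2)\le-T\lceil\beta p\rceil\ln(1-4p^{-4})\le Cp^{-3}.$$
At least $\beta/2$ indices $n\ge1$ have $\omega_n\le\Omega$. By (S16) and $z_n\ge0$, one of them, say $n_0$, satisfies
$$\mathsf E[z_{n_0};\,y>Y]\le Cp^{-3}.\tag{S20}$$

For nearby walls, use $\overline{|h|}=y+2\bar f/K$. If $y\le Y$ and $\bar f\le KY$, the weight in (S11) is at least $e^{-3}$. The event $\bar f>KY$ has probability at most $p/(KY)\le p^{-2}$. The Brascamp–Lieb inequality gives $\mathsf E|\zeta_n|^4\le CG_n^2$. By (S11) and Cauchy–Schwarz,
$$\mathsf E[1-z_n;\,y\le Y]=\frac{\mathsf E[|\zeta_n|^2;\,y\le Y]}{G_n}\le\frac{CY}{p\,g_n}+\frac Cp.\tag{S21}$$

*Step 5: the propagator.* Let $n\ge n_0$. By (S19) and monotonicity, $|\mu_n|g_n\le|\mu_{n_0}|g_{n_0}$, and both multipliers are negative. Subtracting (S7) at $n_0$ from (S7) at $n$ therefore gives
$$\omega_n^2g_n\le\omega_{n_0}^2g_{n_0}+\alpha\,\mathsf E[z_{n_0}-z_n].$$
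Bound $z_{n_0}-z_n$ by $z_{n_0}$ when $y>Y$, and by $1-z_n$ otherwise. Equations (S10), (S20) and (S21) give $\omega_n^2g_n\le C\Omega^2/p+CY/(pg_n)$. Solving this quadratic inequality,
$$g_n\le\frac{C\Omega^2}{p\,\omega_n^2}+\frac C{\omega_n}\sqrt{\frac Yp}.\tag{S22}$$

To sum $G_n=Tg_n$, use (S10) for $0<|\omega_n|\le\Omega$, use (S22) for $\Omega<|\omega_n|\le p$, and use $g_n\le\omega_n^{-2}$ above $p$. The result is
$$\Delta\le p^{-2/3}+\frac{C\Omega}p+C\sqrt{\frac Yp}\,\ln p\le Cp^{-2/3}+Cp^{-1/2}\Delta^{1/4}(\ln p)^{5/4}.$$
Hence $\Delta\le Cp^{-2/3}(\ln p)^{5/3}$, with $C$ independent of $T$, $K$ and $\eta$. Substitution in (S22), together with (S10) at low frequencies, proves (6).

The zero mode contributes at most $CT/p\le Cp^{-2/3}$ to the variance per coordinate. By (S19),
$$\limsup_N\frac1N\,\mathbb E\big\langle|X-\langle X\rangle|^2\big\rangle\le C\varepsilon^2\ln^{5/3}(1/\varepsilon).\tag{S23}$$

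*Step 6: return to hard walls.* Take $m=\langle X\rangle$ and $\nu=\sqrt\eta$, and let $\rho$ be the Gibbs state of $H+\nu|X-m|^2$. By Lemma 3 and (S13), w.h.p.
$$\mathcal F(\rho)+\nu\,{\rm Tr}\,\rho|X-m|^2=F^{\nu,m}\le F+2\nu\langle|X-m|^2\rangle+C_*\eta N.$$
We have $\mathcal F(\rho)\ge F$, $\langle|X-m|^2\rangle\le2N$, and ${\rm Tr}\,\rho|X-m|^2\ge N(1-q(\rho))$. Therefore
$$\mathcal F(\rho)\le F+C_*\sqrt\eta\,N,\qquad1-q(\rho)\le\frac2N\langle|X-m|^2\rangle+C_*\sqrt\eta.$$

Given $\delta>0$, choose $\eta$ with $C_*\sqrt\eta\le\delta$. Every sequence of $N$ has a subsequence along which (S23) holds. Hence
$$1-\liminf_N\mathbb E\,q_N(\delta)\le C\varepsilon^2\ln^{5/3}(1/\varepsilon)+\delta.$$
Letting $\delta\downarrow0$ proves (5) for $0<T\le1/\varepsilon$.

Finally, fix $0<\delta\le1$. By (S3) and part (i), a state within $\delta N/2$ of the minimal free energy at temperature $T$ has energy at most $E_0+\delta N/2+CTN\ln(1/\varepsilon)$. For small enough $T$, this is at most $E_0+\delta N$, so the state is admissible in (2) at zero temperature. The constant in (5) does not depend on $T$, and the upper bound therefore holds at $T=0$ as well. This completes the proof of the Theorem. ∎
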